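\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,parskip}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tI}{\widetilde{\mathcal{I}}}
\newcommand{\tf}{\tilde f}
\newcommand{\fst}{f^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\bell}{\bar\ell}
\newcommand{\APC}{\mathtt{APC}}
\newcommand{\FOC}{\mathtt{FOC}}
\newcommand{\ALG}{\mathrm{Alg}}
\newcommand{\AAE}{\mathrm{AAE}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Div}{\mathrm{BB}_{\mathrm{Divide}}}
\newcommand{\Pull}{\mathrm{BB}_{\mathrm{Pull}}}
\newcommand{\DA}{\mathrm{BB}_{\mathrm{DA}}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1}}

\title{\Large Why Do Feedback Rates Move Pull Counts?\\
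A Short Proof by Counting the Other Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system learns from user reactions, and some content draws
reactions more often than other content. Dai, Flanigan, Haghtalab, Jagadeesan
and Podimata modeled this as a bandit problem with probabilistic feedback. They
showed that raising an arm's feedback rate can make a no-regret algorithm pull
that arm more, less, or almost equally often, depending on how it handles
missing feedback. We give a short, self-contained proof of this result, for the
same three transformations and an arbitrary base algorithm. The idea is to count
the pulls of the arms whose rates did not change and subtract from the horizon.
This removes the need to couple random block lengths, align two stopping times,
or examine the last block. The proof also sharpens the additive error $1/T$ to a
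relative error $1/T^2$.
\end{abstract}

\section{Introduction}

A platform finds out how much a user values an item only when the user reacts to
it. Reaction rates can reflect traits, such as how provocative the item is, that
say little about its value. \citet{dai} showed that these rates can shape what
users see even when the platform optimizes exactly for their welfare. Their main
result is that low regret does not determine the direction of the effect. Any
no-regret bandit algorithm can be adapted to missing feedback in three ways,
under which an arm's expected pull count is respectively almost constant,
nonincreasing, and almost nondecreasing in its feedback rate.

The second and third cases take most of the work. The adapted algorithms repeat
each arm for a block of rounds, and changing the rate of arm $i$ has two
competing effects on that arm. Shorter blocks contain fewer pulls, but more of
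them fit before the horizon. The original proof lines up two runs and weighs
these effects against each other. \textit{Is there a quantity on which the
effects do not compete?}

There is: the pull count of any arm other than $i$.

\begin{example}[A playlist]
A platform goes through a fixed playlist for $T$ rounds, repeating each item
until the user reacts. If item $i$ draws reactions more often, the platform gets
further down the list, so no item loses reactions. Every other item has the same
reaction rate as before, so in expectation it loses no impressions. There are
only $T$ impressions in all, so item $i$ gains none.
\end{example}

\subsection{Our contributions}

Table~\ref{tab} lists the results. Our theorem numbers match those in the arXiv
version of \citet{dai}, and we use none of their lemmas.

\begin{enumerate}
\item We prove their main result, the regret and monotonicity guarantees of the
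three transformations (Section~\ref{sec:bb}). The original argument uses two
auxiliary algorithms, four lemmas comparing distributions, a coupling of
geometric block lengths, and three case analyses of the final block. Ours uses
two counting identities, a one-step induction and one union bound.
\item We deduce their refinements for active arm elimination (AAE) and UCB,
which show that both directions of monotonicity can be strict
(Section~\ref{sec:fine}).
\end{enumerate}

The printed statements omit some rounding terms, additive terms and conditions
for strictness. We keep these visible and point out each difference. Dai et
al.\ also state a separate regret bound for a variant of EXP3, which has no
monotonicity guarantee. We do not reprove it, because it fails for that
algorithm (Appendix~\ref{app:exp3}).

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Pulls of $i$ & Observations of $i$ & Monotonicity & Regret\\
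\midrule
$\Div(\ALG)$ & almost constant & increasing & Thm.~\ref{t:div} & Thm.~\ref{t:divR}\\
$\Pull(\ALG)$ & nonincreasing & nondecreasing & Thm.~\ref{t:pull} & Thm.~\ref{t:pullR}\\
$\DA(\ALG)$ & almost nondecreasing & increasing & Thm.~\ref{t:da} & Thm.~\ref{t:daR}\\
\midrule
$\Pull(\AAE)$ & decreasing & almost constant & Thm.~\ref{t:pullaae} & Thm.~\ref{t:fineR}\\
$\DA(\AAE)$ & increasing & increasing & Thm.~\ref{t:daaae} & Thm.~\ref{t:daR}\\
\bottomrule
\end{tabular}
\caption{The effect of raising the feedback rate of arm $i$, for large $T$.
``Almost'' allows an error of $1/T$. Strict statements assume that $i$ is pulled
with positive probability. The last two rows concern suboptimal arms.}
\label{tab}
\end{table}

\subsection{Related work}

\xhdr{Feedback monotonicity.}
The question, the transformations and the results are due to \citet{dai}, and we
know of no other proof. We also take from them the first identity in
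\eqref{eq:id}, the comparison of two instances through shared randomness, and
the use of one coin per block to decide whether feedback arrives. Earlier,
\citet{chen} found in simulations that exploratory algorithms give more pulls to
the arm with more missing responses.

\xhdr{Bandits with missing feedback.}
The model is a special case of stochastic feedback graphs, for which
\citet{esposito} use blocks of repeated pulls. \citet{guinet} proved bounds of
the form in Theorem~\ref{t:fineR} for UCB under censored feedback.

\xhdr{Proof techniques.}
Drawing the losses in advance is the random table model
\citep[Section~4.6]{ls}. Comparing a wrapper's pull counts with those of its
base algorithm appears in the work of \citet{joulani} on delays. The observation
that two coupled unit-step walks cannot cross is classical \citep{lindvall}. Our
contribution is to apply these tools to the unchanged arms and recover arm $i$
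by subtraction.

\section{Model \& Preliminaries}

There are $K$ arms and $T\ge2$ rounds. An instance $\I$ specifies feedback rates
$f_j\in(0,1]$ and losses $\ell_{j,t}$. The losses are either \emph{adversarial}
(fixed in advance) or \emph{stochastic} (drawn independently from one
distribution per arm). In round $t$ the learner pulls an arm $i_t$ and sees its
loss exactly when $U_t\le f_{i_t}$. The coins $U_t$ are uniform on $(0,1)$ and
independent of each other, the losses and the learner's random seed.

Write $\bell_{j,t}=\E\ell_{j,t}$ and
$D=\max_{j,k,t}|\bell_{j,t}-\bell_{k,t}|$, so $D\le1$ for losses in $[0,1]$. For
stochastic losses we drop the index $t$ and put
$\Delta_j=\bell_j-\min_k\bell_k$.

\subsection{Measuring an algorithm}

The \emph{arm pull count} $\APC_j$ is the expected number of pulls of arm $j$.
The \emph{feedback observation count} $\FOC_j$ is the expected number of those
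pulls whose loss is seen. Since $U_t$ is independent of $i_t$ and each round has
one pull,
\begin{equation}\label{eq:id}
\FOC_j=f_j\,\APC_j,\qquad\qquad \sum_j\APC_j=T.
\end{equation}
The \emph{regret} is $R(T)=\max_j\E\sum_t(\bell_{i_t,t}-\bell_{j,t})$. For
stochastic losses it equals $\sum_j\Delta_j\APC_j$.

\subsection{Comparing two instances}

Throughout, $\tI$ is obtained from $\I$ by raising one rate $f_i$ to
$\tf_i\ge f_i$. For strict increases of $\FOC_i$ in Section~\ref{sec:bb} we
assume
\begin{equation}\label{eq:S}
\APC_i(\I)>0\qquad\text{and}\qquad \tf_i\,(1-T^{-2})>f_i .
\end{equation}
The second condition holds for all large $T$ once $\tf_i>f_i$. No strict
increase is possible if $\tf_i=f_i$ or if $i$ is never pulled. Dai et al.\ leave
these two exceptions implicit in their statements.

\section{The Three Transformations and Their Effects on $\APC$ and $\FOC$}
\label{sec:bb}

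Let $\ALG$ be any bandit algorithm for deterministic feedback (all rates equal
to $1$). Suppose its regret over $n$ rounds is at most $R_\ALG(n)$ for the type
of losses at hand. Each transformation works in blocks $\phi=1,2,\dots$. It asks
$\ALG$ for an arm, pulls that arm throughout the block, and gives $\ALG$ one
loss, the \emph{report}. Play stops after round $T$, even within a block. Fix
$\fst\in(0,\min_jf_j]$, the same for both instances, and let $b=3\ln T/\fst$.
\begin{itemize}
\item $\Div$ plays $\lfloor T/B\rfloor$ blocks of length $B=\lceil b\rceil$ and
pulls at random in the leftover rounds. It reports a uniformly chosen
observation from the block, or $1$ if there is none.
\item $\Pull$ ends each block at its first observation and reports that loss.
\item $\DA$ knows the rates and gives blocks of arm $j$ the length
$\lceil b(1+f_j)\rceil$. It reports as $\Div$ does.
\end{itemize}

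\xhdr{High-level approach.}
We draw the seed and a table of reports $Y_{j,\phi}$ in advance. For stochastic
losses, the $Y_{j,\phi}$ are independent samples from arm $j$. For adversarial
losses, which arise only for $\Div$, let $Y_{j,\phi}=\ell_{j,\tau_\phi}$, where
$\tau_\phi$ is an independent uniform round of block $\phi$.

Condition on the past and on block $\phi$ playing arm $j$ and containing an
observation. The report then has the law of $Y_{j,\phi}$. For stochastic losses
this holds even given the coins, since the reported round is selected without
looking at the block's losses. For adversarial losses it holds because the coins
in a block are exchangeable. So we may read all such reports from the table.

Let $a_1,a_2,\dots$ be the choices of $\ALG$ when \emph{every} report comes from
the table. This is an ordinary run with deterministic feedback, and it does not
depend on the rates. Put $N_j(n)=\E\,\#\{\phi\le n:a_\phi=j\}$. For stochastic
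losses,
\begin{equation}\label{eq:base}
\sum_j\Delta_jN_j(n)\le R_\ALG(n).
\end{equation}

Under $\Div$ and $\DA$, a block of arm $j$ has a fixed length $L_j\ge b$. It
contains no observation with probability
$\eps_j=(1-f_j)^{L_j}\le e^{-\fst b}=T^{-3}$. We can therefore generate the
pulls from independent uniform variables $V_\phi$ on $(0,1)$: if block $\phi$
plays arm $j$, it reports $1$ when $V_\phi<\eps_j$ and $Y_{j,\phi}$ otherwise.
This description lets us vary $L_j$ and $\eps_j\in[0,T^{-3}]$ separately.

\begin{lemma}\label{lem}
Change $\eps_j$ within $[0,T^{-3}]$ for the arms $j$ in a set $J$, keeping all
else fixed. The sequence of pulls changes with probability at most
$T^{-3}\sum_{j\in J}\APC_j\le T^{-2}$, where $\APC_j$ refers to the original
run.
\end{lemma}
\begin{proof}
The runs agree unless the original run starts some block $\phi$ on an arm of $J$
and $V_\phi<T^{-3}$. For each $\phi$ these two events are independent. Sum over
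$\phi$, noting that every started block contains a pull.
\end{proof}

In particular, changing only $\eps_i$ moves $\APC_i$ by at most $\APC_i/T^2$.
Setting all $\eps_j$ to zero moves each pull count by at most $1/T$ and the
regret by at most $D/T$.

\subsection{$\Div$: balanced $\APC$ and positive $\FOC$}

\begin{theorem}[Regret of $\Div$]\label{t:divR}
For adversarial or stochastic losses, $\Div(\ALG)$ satisfies
\[R(T)\le B\,R_\ALG(\lfloor T/B\rfloor)+BD.\]
\end{theorem}
\begin{proof}
Set all $\eps_j$ to zero, at a cost of $D/T$. Block $\phi$ now plays $a_\phi$,
which is independent of $(Y_{j,\phi})_j$. The expected loss of any arm $j$ over
that block is $B\,\E Y_{j,\phi}$. So the blocks contribute
$B\,\E\sum_\phi(Y_{a_\phi,\phi}-Y_{j,\phi})\le B\,R_\ALG(\lfloor T/B\rfloor)$ to
the regret against $j$. (For adversarial losses, apply the guarantee of $\ALG$
conditionally on the table.) The leftover rounds add at most $(B-1)D$.
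\end{proof}

Dai et al.\ write this bound as $b\,R_\ALG(T/b)$. Their proof ignores rounding
and absorbs the same additive term. Some such term is needed, since for $T<B$
every pull is random.

\begin{theorem}[Effect of $\Div$]\label{t:div}
For adversarial or stochastic losses, $\Div(\ALG)$ satisfies
\[|\APC_i(\tI)-\APC_i(\I)|\le \APC_i(\I)/T^2\le1/T.\]
Under \eqref{eq:S}, also $\FOC_i(\tI)>\FOC_i(\I)$.
\end{theorem}
\begin{proof}
Only $\eps_i$ changes, so Lemma~\ref{lem} gives the first claim. Then
\eqref{eq:id} and \eqref{eq:S} give
$\FOC_i(\tI)\ge\tf_i(1-T^{-2})\APC_i(\I)>f_i\APC_i(\I)=\FOC_i(\I)$.
\end{proof}

\subsection{$\Pull$: negative $\APC$ and positive $\FOC$}

Here every report comes from the table, so the blocks play $a_1,a_2,\dots$
whatever the rates are. Let $n_t$ be the number of observations in the first $t$
rounds, with $n_0=0$. Then
\begin{equation}\label{eq:walk}
i_t=a_{n_{t-1}+1},\qquad n_t=n_{t-1}+\one[U_t\le f_{i_t}],\qquad
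\FOC_j=\E\,\#\{\phi\le n_T:a_\phi=j\}.
\end{equation}

\begin{theorem}[Regret of $\Pull$]\label{t:pullR}
For stochastic losses, $\Pull(\ALG)$ satisfies $\APC_j\le N_j(T)/f_j$ for every
$j$, and
\[R(T)\le R_\ALG(T)/\min_jf_j.\]
\end{theorem}
\begin{proof}
Since $n_T\le T$, we have $f_j\APC_j=\FOC_j\le N_j(T)$. Now apply
\eqref{eq:base}.
\end{proof}

\begin{theorem}[Effect of $\Pull$]\label{t:pull}
For stochastic losses, $\Pull(\ALG)$ satisfies
\[\APC_i(\tI)\le\APC_i(\I)\qquad\text{and}\qquad
\FOC_j(\tI)\ge\FOC_j(\I)\ \text{ for every arm }j.\]
\end{theorem}
\begin{proof}
Run \eqref{eq:walk} on both instances with the same $a_\phi$ and $U_t$. Then
$\tilde n_t\ge n_t$ by induction. Indeed, if the counters are equal, both runs
pull the same arm, and its rate is at least as high in $\tI$. If $\tilde n$ is
ahead, $n$ cannot pass it in one step. Hence no $\FOC_j$ decreases. The rates of
the arms $j\ne i$ are unchanged, and \eqref{eq:id} gives
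\[\APC_i=T-\sum_{j\ne i}\FOC_j/f_j,\]
so $\APC_i$ does not increase.
\end{proof}

For fixed $T$ these counts are polynomials in the rates. The theorem therefore
extends by continuity to rates equal to zero.

\subsection{$\DA$: positive $\APC$ and positive $\FOC$}

\begin{theorem}[Regret of $\DA$]\label{t:daR}
For stochastic losses, $\DA(\ALG)$ satisfies
\[R(T)\le\lceil2b\rceil\,R_\ALG(\lceil T/b\rceil)+D/T.\]
\end{theorem}
\begin{proof}
Set all $\eps_j$ to zero, at a cost of $D/T$. Since
$b\le L_j\le\lceil2b\rceil$, we then have
$\APC_j\le\lceil2b\rceil N_j(\lceil T/b\rceil)$. Now apply \eqref{eq:base}.
\end{proof}

Dai et al.\ write this as $2b\,R_\ALG(T/b)$, omitting the rounding and the cost
$D/T$ of blocks without feedback.

\begin{theorem}[Effect of $\DA$]\label{t:da}
For stochastic losses, $\DA(\ALG)$ satisfies
\[\APC_i(\tI)\ge(1-T^{-2})\APC_i(\I)\ge\APC_i(\I)-\frac1T
\quad\text{and}\quad
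\FOC_i(\tI)\ge\frac{\tf_i}{f_i}\FOC_i(\I)-\frac{\tf_i}{T}.\]
Under \eqref{eq:S}, also $\FOC_i(\tI)>\FOC_i(\I)$.
\end{theorem}
\begin{proof}
First change $\eps_i$ to its value in $\tI$. By Lemma~\ref{lem}, this lowers
$\APC_i$ by at most $\APC_i(\I)/T^2$.

Next raise $L_i$ to its value in $\tI$, keeping all $\eps_j$ fixed. The reports
do not involve the lengths, so $\ALG$ names the same sequence of arms. Blocks of
the other arms keep their lengths, and each of their pulls happens in the same
round as before or later. So the number of these pulls in the first $T$ rounds
does not increase. All remaining rounds belong to $i$, whose count therefore
does not decrease.

The claims about $\FOC_i$ follow on multiplying by $\tf_i$, as in
Theorem~\ref{t:div}.
\end{proof}

Dai et al.\ express strictness by saying that the displayed lower bound on
$\FOC_i(\tI)$ itself exceeds $\FOC_i(\I)$. By \eqref{eq:id}, that holds exactly
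when $T(\tf_i-f_i)\APC_i(\I)>\tf_i$, a condition that implies \eqref{eq:S}. This
completes the proof of their main result.

\section{Finer Guarantees for AAE and UCB}\label{sec:fine}

In this section the losses are stochastic and $1$-subgaussian, as in the
corresponding proofs of \citet{dai}. We apply the transformations to their
versions of two standard algorithms. UCB \citep{auer} samples each arm once and
then picks the arm with the least \emph{index}. An arm with $n$ samples has
index equal to its empirical mean minus $\sqrt{6\ln T/n}$. AAE \citep{evendar}
works in phases $s=1,2,\dots$. In phase $s$ it takes a fresh batch of
$m_s=\lfloor8\cdot4^s\ln T\rfloor+1$ samples from each active arm. It then
discards every arm whose batch mean exceeds the smallest by more than
$2\cdot2^{-s}$. Full proofs for this section are in Appendix~\ref{app:fine}.

\subsection{Sharper regret bounds}

\begin{theorem}\label{t:fineR}
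With constants depending only on $D$, both $\Pull(\AAE)$ and $\Pull(\UCB)$
satisfy
\[R(T)=O\Big(\sum_{j:\Delta_j>0}\frac{\ln T}{\Delta_jf_j}\Big)
\qquad\text{and}\qquad
R(T)=O\Big(\sqrt{T\ln T\textstyle\sum_j1/f_j}\Big).\]
\end{theorem}

This follows by inserting the usual bounds on $N_j(T)$ into
Theorem~\ref{t:pullR}.

\subsection{Strict monotonicity}

Fix $\I$, $\fst$, an arm $i$ with $\Delta_i>0$, and $\tf_i>f_i$.

\begin{theorem}\label{t:pullaae}
For all large $T$, $\Pull(\AAE)$ satisfies
$|\FOC_i(\tI)-\FOC_i(\I)|\le1/T$ and $\APC_i(\tI)<\APC_i(\I)$.
\end{theorem}

\begin{theorem}\label{t:daaae}
For all large $T$, $\DA(\AAE)$ satisfies $\APC_i(\tI)>\APC_i(\I)$ and
$\FOC_i(\tI)>\FOC_i(\I)$.
\end{theorem}

The reason is that AAE discards $i$ long before the horizon. So $\APC_i$ is
essentially a number of blocks that does not depend on the rates, times the mean
length of one block.

\section{Discussion}

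In these transformations an arm's feedback rate acts in two ways. It sets the
chance of a missing report, which is negligible, and it sets how long the arm
keeps the others waiting. The direction of monotonicity comes entirely from the
second effect. A platform can therefore choose that direction through its rule
for repeating content, without inspecting the base algorithm. When block lengths
depend on the rates, the argument needs stochastic losses, because delaying a
block must leave the law of its report unchanged.

\appendix
\section{Supplemental Materials for Section~\ref{sec:fine}}\label{app:fine}

The next lemma concerns deterministic feedback only. It is standard, and we
prove it to match the constants above. We use the subgaussian tail bound: a mean
of $n$ samples errs by more than $r$ in a given direction with probability at
most $e^{-nr^2/2}$.

\begin{lemma}\label{lem:std}
Let $\Delta_i>0$. Both AAE and UCB have $N_i(T)=O((1+\Delta_i^{-2})\ln T)$. For
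AAE there is also an integer $m=O(K(1+\Delta_i^{-2})\ln T)$ such that
$N_i(m)\ge1$ and
\[\Pr[a_\phi=i\text{ for some }m<\phi\le T]\le2T^{-3}.\]
\end{lemma}
\begin{proof}
For AAE, given the past, a batch mean in phase $s$ errs by more than $2^{-s}$
with probability at most $2T^{-4}$. So with probability at least $1-2T^{-3}$,
none of the first $T$ batches does. On this event, during the first $T$ calls,
no optimal arm is discarded and $i$ does not survive the first phase $s$ with
$4\cdot2^{-s}<\Delta_i$. Thus $i$ is chosen at most
$M=m_1+\dots+m_s=O((1+\Delta_i^{-2})\ln T)$ times, all within the first $m=KM$
calls. Hence $N_i(T)\le M+2T^{-2}$. The first phase gives $N_i(m)\ge1$.

For UCB, put $r_n=\sqrt{6\ln T/n}$ and fix an optimal arm. Take a union bound
over $n\le T$. With probability at least $1-2T^{-2}$, the optimal arm's index
never exceeds its mean, and the index of $i$ after $n$ samples is always at
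least $\bell_i-2r_n$. Then $i$ is chosen again only if $2r_n\ge\Delta_i$. Hence
$N_i(T)\le1+24\ln T/\Delta_i^2+2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fineR}]
Theorem~\ref{t:pullR} and Lemma~\ref{lem:std} give
$\Delta_j^2\APC_j=O(\ln T/f_j)$. Dividing by $\Delta_j$ and summing gives the
first bound. The second follows from Cauchy--Schwarz, since
$R(T)^2\le T\sum_j\Delta_j^2\APC_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pullaae}]
Take $m=O(\ln T)$ from Lemma~\ref{lem:std}, and choose $m$ disjoint intervals of
$\lfloor T/m\rfloor$ rounds. If $n_T<m$, one of them has no observation. So
$\Pr[n_T<m]\le m(1-\min_jf_j)^{\lfloor T/m\rfloor}=o(T^{-2})$ on both instances.
Put $N=N_i(T)$. For large $T$ we have $N\ge1$, and \eqref{eq:walk} gives
\[0\le N-\FOC_i\le T\big(2T^{-3}+\Pr[n_T<m]\big)\le1/T\]
on both instances. This proves the first claim. For large $T$ it also gives
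$\APC_i(\tI)\le N/\tf_i<N(1-1/T)/f_i\le\APC_i(\I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:daaae}]
Set all $\eps_j$ to zero on both instances, which moves each $\APC_i$ by at most
$1/T$. For large $T$ we have $m\lceil2b\rceil\le T$, so the first $m$ blocks are
completed. By Lemma~\ref{lem:std}, the modified count lies between $L_iN_i(m)$
and $L_iN_i(m)+2T^{-2}$, and likewise on $\tI$ with its length $\tilde L_i$. So
the original counts satisfy
\[\APC_i(\tI)-\APC_i(\I)\ge(\tilde L_i-L_i)N_i(m)-2/T-2/T^2.\]
This is positive for large $T$, because $N_i(m)\ge1$ and
$\tilde L_i-L_i\ge b(\tf_i-f_i)-1\to\infty$. The claim about $\FOC_i$ follows
from \eqref{eq:id}.
\end{proof}

\section{A Remark on 3-Phase EXP3}\label{app:exp3}

Nothing above depends on this appendix. Theorem~4.4 of \citet{dai} asserts
regret $O(\sqrt{T\ln K\sum_j1/f_j})$ for the following algorithm. Phase~1 pulls
each arm $j$ until it has $\lceil8\log(TK)\rceil$ observations and records the
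average waiting time $P_j$. Phase~2 records one more waiting time $G_j$ per arm.
Phase~3 runs exponential weights with learning rate
$\eta=\sqrt{\ln K/(T\sum_jP_j)}$ and loss estimates
\[\hat\ell_{j,t}=G_j\,\ell_{j,t}\,\one[i_t=j,\ U_t\le f_j]/\pi_{j,t},\]
where $\pi_{j,t}$ is the probability of pulling $j$. Although $\E G_j=1/f_j$,
the same $G_j$ is reused in every round, so its error does not average out.

Take $K=2$, rates $(1,1/2)$ and constant losses $(3/4,1)$. With probability
$1/2$, independently of Phase~1, we have $G_1=G_2=1$. On this event Phase~3 is
ordinary EXP3 on the losses $\ell_{j,t}\one[U_t\le f_j]$. Their means are
$(3/4,1/2)$, so the worse arm looks better by $1/4$.

For losses in $[0,1]$, EXP3 has regret at most $\ln K/\eta+\eta KT/2$
\citep[proof of Theorem~3.1]{bcb}. Since $P_1+P_2\ge2$ and $\E[P_1+P_2]=3$, this
bound has expectation $O(\sqrt T)$. The first two phases pull arm~1 only
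$O(\ln T)$ times. So, given $G_1=G_2=1$, arm~1 is pulled $O(\sqrt T)$ times in
expectation. Each pull of arm~2 costs $1/4$, so the true regret is at least
$T/8-O(\sqrt T)$. This refutes the bound for this algorithm only, and does not
rule out attaining it with another.

\end{document}
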